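# What Does Replay by Value Learn? Fixed Points of Value-Prioritized Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lu and Miao (2021) measure the value of an experience by three metrics, EVB, PIV and EIV, and prioritize replay in soft Q-learning by an upper bound on them, called VER. We ask what an agent learns from these priorities when outcomes are random. For each of them, we prove that tabular replay converges almost surely to a unique fixed point, and we determine its zero-temperature limit. If any part of the sampling bias is left uncorrected, replay by EVB chooses the action with the best possible outcome, however improbable that outcome is. Replay by VER instead obeys an explicit matching law. We then determine the worst-case bias of every priority up to universal constants. It is $\min\{H,\kappa\Lambda H^{3/2}\}$ for horizon $H$ and uncorrected exponent $\kappa$. With $m$ actions at temperature $\beta$, the factor $\Lambda$ is $1$ for EIV and $|\mathrm{TD}|$, $\log m$ for VER, $\log(mH/\beta)$ for EVB, and $\sqrt H/\beta$ for PIV. The upper bound is therefore safer than the value it bounds. It is loose by a factor of order $1/\beta$, and no asymptotically tighter bound keeps the bias small at all temperatures.

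## 1 Introduction

Memory does not treat all outcomes alike. Reverse replay in the rat hippocampus becomes more frequent when reward increases (Ambrose et al., 2016), and people's risky choices reflect a memory bias toward extreme outcomes (Madan et al., 2014). A rule for choosing what to replay may thus change the decisions an agent finally makes, as well as how fast it reaches them.

In reinforcement learning (RL), prioritized experience replay samples by the temporal-difference error $|\mathrm{TD}|$ and offsets the resulting bias with importance weights, often only partially (Schaul et al., 2016). Fujimoto et al. (2020) show that the uncorrected part raises the exponent of the squared loss. Miró López-Feliu and van Hoof (2026) quantify and correct the distortion of outcome frequencies, with priorities and targets held fixed. Szlak and Shamir (2021) prove convergence of biased replay under the assumption that the sampling distribution converges. Closest to our analysis is risk-sensitive Q-learning, which applies one fixed increasing function to the TD error (Mihatsch and Neuneier, 2002; Shen et al., 2014).

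Priorities based on value fall outside these theories. Building on Mattar and Daw (2018), Li et al. (2021) define the value of an experience through the change that replaying it causes in the value of its state. They bound this value by $|\mathrm{TD}|$ times a policy term, and suggest that tighter bounds make better priorities. The policy term, however, involves the policy *after* the backup. It therefore treats good and bad outcomes differently, to a degree that depends on the values of all competing actions.

In this work, we determine where this feedback leads. We prove convergence to a unique fixed point (Section 3), identify the decision rule that each priority produces at zero temperature (Section 4), and give matching upper and lower bounds on the bias at positive temperature (Section 5). For $|\mathrm{TD}|$, the form of the fixed point follows from the work above. To our knowledge, the results for the value priorities and the sharp bounds are new.

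## 2 Motivation

### 2.1 Soft Q-Learning and Experience Replay

There are finitely many states and $m\ge2$ actions. The discount factor is $\gamma\in[0,1)$, the horizon is $H=1/(1-\gamma)$, and the temperature is $\beta>0$. A *buffer* is a finite set of experiences $e=(s,a,r,s')$ with $r\in[0,1]$ and positive real frequencies $\nu(e)$ summing to one. Every pair $(s,a)$ occurs in it, and $\mathbb E_{sa}$ denotes the conditional average over the experiences of that pair.

The buffer defines a Markov decision process. We write $V^\mu$ for the entropy-augmented value of a policy $\mu$ in this process, and $V^*$ for the optimal such value. A table $Q$ determines

$$V_Q(s)=\beta\log\sum_a e^{Q(s,a)/\beta},\qquad \pi_Q(a|s)=e^{(Q(s,a)-V_Q(s))/\beta},\qquad \delta_Q(e)=r+\gamma V_Q(s')-Q(s,a).$$

Let $B=H(1+\beta\log m)$, and let $\mathcal Q$ be the set of tables with entries in $[0,B-\beta\log m]$. For $Q\in\mathcal Q$, all targets $r+\gamma V_Q(s')$ lie in the same interval, and $0\le V_Q\le B$.

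Fix a priority $\psi$, a priority exponent $\alpha\in(0,1]$, and a correction exponent $b\in[0,1)$. Starting from $Q_0\in\mathcal Q$, step $t$ computes the current priorities and draws $e$ with probability $P_t(e)=\nu(e)\psi_t(e)^\alpha/Z_t$, where $Z_t$ normalizes. It then updates

$$Q(s,a)\leftarrow Q(s,a)+\eta_t\big(\nu(e)/P_t(e)\big)^b\,\delta_Q(e),\tag{1}$$

and clips the result to $\mathcal Q$. The step sizes are positive and deterministic, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. If all priorities vanish, the table stays unchanged.

The *uncorrected exponent* is $\kappa=\alpha(1-b)\in(0,1]$. Before clipping, the expected change of $Q(s,a)$ is a positive multiple of

$$h_{sa}(Q)=\mathbb E_{sa}\big[\psi^\kappa\,\delta_Q\big].\tag{2}$$

We call $Q$ a *fixed point* if $h(Q)=0$.

### 2.2 Value Metrics as Priorities

The priorities of Li et al. depend only on $\pi=\pi_Q(a|s)$ and $\delta=\delta_Q(e)$. Adding $x$ to $Q(s,a)$ changes the probability of $a$ to

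$$\pi_x=\frac{\pi e^{x/\beta}}{1-\pi+\pi e^{x/\beta}}.$$

As in their paper, an experience is valued by a full backup to its target, whatever the step size. The expected value of backup (EVB) is the sum of the evaluation improvement value (EIV) and the policy improvement value (PIV):

$$\mathrm{EVB}=\beta\log(1-\pi+\pi e^{\delta/\beta})=\int_0^\delta\pi_x\,dx,\qquad \mathrm{EIV}=\pi\delta,\tag{3}$$

$$\mathrm{PIV}=\int_0^\delta(\pi_x-\pi)\,dx=\frac{\delta^2}{\beta}\int_0^1(1-t)\,\pi_{t\delta}(1-\pi_{t\delta})\,dt.\tag{4}$$

Their upper bound, used in valuable experience replay, is $\mathrm{VER}=\max\{\pi,\pi_\delta\}|\delta|$. Their lower bound on $|\mathrm{EVB}|$ is $\min\{\pi,\pi_\delta\}|\delta|$. By *the five priorities* we mean $|\mathrm{TD}|=|\delta|$, $|\mathrm{EIV}|$, $\mathrm{VER}$, $|\mathrm{EVB}|$ and $\mathrm{PIV}$.

We will need two estimates. Since $0\le\frac{d}{dx}\log\pi_x\le1/\beta$, equation (3) gives $|\mathrm{EVB}|\ge\max\{\pi,\pi_\delta\}\,\beta(1-e^{-|\delta|/\beta})$. Hence

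$$|\mathrm{EVB}|\le\mathrm{VER}\le(1+|\delta|/\beta)\,|\mathrm{EVB}|.\tag{5}$$

Also, when $\pi\le1/2$,

$$\mathrm{EVB}\ge\pi\delta\quad(\delta>0),\qquad\quad|\mathrm{EVB}|\le-\beta\log(1-\pi)\le2\beta\pi\quad(\delta<0).\tag{6}$$

### 2.3 A Motivating Example

Take one state, $\gamma=0$ and $\kappa=1$. A safe action pays $1/2$. A lottery pays $1$ with probability $1/10$ and $0$ otherwise. The results of Section 4 give the following limits as $\beta\to0$.

| Priority | Probability of choosing the lottery |
|---|---|
| TD, EIV | $0$ |
| PIV | $1/10$ |
| VER | $1/9$ |
| EVB | $1$ |

The agent that replays by the exact value always takes the lottery. The reason is visible in (6). Replaying a loss can lower the state's value only as far as the next best action, whereas replaying a win raises it all the way to the prize. Near a tie, losses are therefore almost worthless to replay, and the agent stops learning from them.

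This effect is absent from deterministic buffers. There the optimal table makes every TD error zero, so it is a fixed point for every priority.

## 3 Convergence of Replay by Value

**Theorem 3.1.** *For each of the five priorities and every buffer, there is exactly one fixed point $\hat Q$. It lies in $\mathcal Q$, and the iteration (1) converges to it almost surely.*

*Proof.* Let $\chi(\pi)=1$ for $|\mathrm{TD}|$, $\chi(\pi)=\pi(1-\pi)$ for PIV, and $\chi(\pi)=\pi$ for the other three. Define

$$u(\pi,\delta)=\delta\,\big(\psi(\pi,\delta)/\chi(\pi)\big)^\kappa .$$

Then $h_{sa}$ has the sign of $\mathbb E_{sa}u$. We claim that

$$u\text{ is strictly increasing in }\delta\text{ and nonincreasing in }\pi.\tag{7}$$

The first part holds because each priority increases with $|\delta|$ on either side of zero. For the second, put $D_x=1+\pi(e^{x/\beta}-1)$, so that

$$\frac{\pi_x}{\pi}=\frac{e^{x/\beta}}{D_x},\qquad\frac{\pi_x(1-\pi_x)}{\pi(1-\pi)}=\frac{e^{x/\beta}}{D_x^2}.$$

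Both ratios decrease in $\pi$ when $x>0$ and increase in $\pi$ when $x<0$. By (3), (4) and the definition of VER, $\psi/\chi$ is nonincreasing in $\pi$ for $\delta>0$ and nondecreasing for $\delta<0$. This proves (7).

Now let $\hat Q$ be a fixed point, and suppose that $Q(s,a)-\hat Q(s,a)=\|Q-\hat Q\|_\infty=\lambda>0$. Then $V_Q\le V_{\hat Q}+\lambda$ at every state. Consequently $\pi_Q(a|s)\ge\pi_{\hat Q}(a|s)$, and $\delta_Q\le\delta_{\hat Q}-(1-\gamma)\lambda$ on all experiences of $(s,a)$. By (7), $h_{sa}(Q)<0$. Together with the symmetric case, this gives

$$Q(s,a)-\hat Q(s,a)=\pm\|Q-\hat Q\|_\infty\ne0\quad\Longrightarrow\quad\pm h_{sa}(Q)<0.\tag{8}$$

Uniqueness follows. Existence and convergence are proved in Appendix A.1. ∎

We write $\hat V=V_{\hat Q}$ and $\hat\pi=\pi_{\hat Q}$. The theorem does not extend to the lower bound of Li et al.

**Proposition 3.2.** *The priority $\min\{\pi,\pi_\delta\}|\delta|$ can have three distinct fixed points.*

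*Proof.* Take one state, $m=2$, $\gamma=0$, $\kappa=1$ and $\beta=1/20$. One action always pays $1$, and we give it the value $1$. The other pays $1$ with probability $1/1001$ and $0$ otherwise. Its value $q\in(0,1)$ completes a fixed point exactly when

$$f(q):=\Big(\frac{1-q}{q}\Big)^2\frac{1+e^{20}}{1+e^{20(1-q)}}=1000.$$

We have $f(0^+)=\infty$, $f(0.1)<81e^2<1000$, $f(0.5)>e^{10}/2>1000$, and $f(1)=0$. So there are at least three solutions. ∎

## 4 Decision Rules at Zero Temperature

We now fix the buffer and $\kappa$, and let $\beta\to0$. For finitely supported random targets $Y=(Y_a)$, one per action, define the best outcome, the gain and the loss of action $a$:

$$M_a=\max Y_a,\qquad G_a(v)=\mathbb E(Y_a-v)_+^{1+\kappa},\qquad L_a(v)=\mathbb E(v-Y_a)_+^{1+\kappa}.$$

We say that a priority has *limit rule* $\Phi$ if, for every buffer, $\hat V$ converges to the unique solution $\bar V$ of

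$$\bar V(s)=\Phi(Y^s)\quad\text{for all }s,\qquad\text{where }Y^s_a=r+\gamma\bar V(s')\text{ under }\mathbb E_{sa}.\tag{9}$$

Statements below about $\hat\pi(\cdot|s)$ refer to the targets $Y=Y^s$.

Uniform replay has the rule $\max_a\mathbb EY_a$. The priorities $|\mathrm{TD}|$ and $|\mathrm{EIV}|$ have the same fixed point, because $\pi$ factors out of (2). Their rule is $\max_a z_a$, where $z_a$ minimizes $\mathbb E|Y_a-z|^{2+\kappa}$, in agreement with Fujimoto et al. (2020). Under the other three priorities, the actions are no longer scored separately.

### 4.1 Replay by EVB Is Maximax

**Theorem 4.1.** *Let $\ell$ maximize $M_a$, and let $M'=\max_{a\ne\ell}M_a$. The limit rule of $|\mathrm{EVB}|$ is the unique $v\in[M',M_\ell]$ such that*

$$\mathbb E\Big[(Y_\ell-v)\,\big|\max\{Y_\ell,M'\}-v\big|^\kappa\Big]=0.\tag{10}$$

*Moreover, $\hat\pi(a|s)\to0$ for every action with $M_a<M_\ell$.*

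*Proof.* See Appendix A.2. ∎

The actions behave like bidders in an ascending auction. Each losing action is bid up to its best outcome, and the winner stops at or above the second highest bid. Given the possible targets, their probabilities have no influence on which action has the highest bid.

Suppose, for example, that every action shares its set of possible outcomes $(r,s')$ with another action at the same state. This happens in a grid world where any move can slip in any direction. Then $M'=M_\ell$ everywhere, so $\bar V(s)$ is the return of the *luckiest possible trajectory* from $s$. This holds for every $\kappa>0$.

### 4.2 Replay by VER or PIV Obeys a Matching Law

**Theorem 4.2.** *The limit rules of VER and PIV are given by the unique $v\ge\max_a\min Y_a$ for which some probability vector $p$ satisfies, for all $a$,*

$$\text{VER:}\quad G_a(v)=p_a^\kappa L_a(v),\qquad\qquad\text{PIV:}\quad(1-p_a)^\kappa G_a(v)=p_a^\kappa L_a(v).\tag{11}$$

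*For every action whose target is not the constant $v$, the number $p_a$ is unique and $\hat\pi(a|s)\to p_a$.*

*Proof.* See Appendix A.2. ∎

Under VER, the probability of an action matches its gain–loss ratio $(G_a/L_a)^{1/\kappa}$. Under PIV, its odds match the same ratio. Such ratios are used to rank investments against a given benchmark (Keating and Shadwick, 2002; Farinelli and Tibiletti, 2008). Here the benchmark $v$ is set by the requirement that the probabilities sum to one.

In a Bernoulli bandit with success probabilities $f_a\in(0,1)$, VER gives

$$\hat\pi(a)\ \longrightarrow\ \frac{(f_a/(1-f_a))^{1/\kappa}}{\sum_{a'}(f_{a'}/(1-f_{a'}))^{1/\kappa}}.$$

Lowering the temperature therefore does not make this agent greedy. The exponent $\kappa$ takes over the role of the temperature.

## 5 Lower and Upper Bounds on the Bias

In this section we assume $\gamma\ge1/2$ and $\beta\log m\le1/4$, so that the entropy bonus does not dominate the rewards. The letters $c,C$ denote positive universal constants, which may change from line to line.

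### 5.1 Worst-Case Bias of the Five Priorities

For fixed $\gamma,m,\beta,\kappa$, define

$$\mathrm{Bias}=\sup\|\hat V-V^*\|_\infty,\qquad\mathrm{Loss}=\sup\|V^*-V^{\hat\pi}\|_\infty,$$

where the suprema range over all buffers with any number of states. The second quantity measures the return that the learned policy actually forgoes.

**Theorem 5.1.** *Let $\Delta=\min\{H,\ \kappa\Lambda H^{3/2}\}$, where $\Lambda$ is given by*

| Priority | TD, EIV | VER | EVB | PIV |
|---|---|---|---|---|
| $\Lambda$ | $1$ | $\log m$ | $\log(mH/\beta)$ | $\sqrt H/\beta$ |

*Then*

$$c\Delta\le\mathrm{Bias}\le C\Delta,\qquad c\min\{\Delta,\Delta^2/\beta\}\le\mathrm{Loss}\le C\Delta.$$

*In particular, the loss is also of order $\Delta$ whenever $\Delta\ge\beta$.*

*Proof.* See Appendices A.3 and A.4. ∎

The theorem says how complete the importance correction must be. To keep the bias below a small fraction $\varepsilon$ of the horizon, it is necessary and sufficient, up to constants, that $\kappa\le\varepsilon/(\Lambda\sqrt H)$. For VER, one choice of $\kappa$ works at all temperatures. For EVB and PIV, no positive $\kappa$ does.

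### 5.2 The Price of a Tighter Bound

One might hope to improve on VER with a bound that follows the value more closely but keeps this robustness. Call a priority $\psi(\pi,\delta)$ *$K$-tight* if $|\mathrm{EVB}|\le\psi\le K|\mathrm{EVB}|$ whenever $|\delta|\le B$.

**Theorem 5.2.** *VER is $(1+B/\beta)$-tight. For every $K$-tight priority with $K<\sqrt H/(56\beta)$, some buffer has a fixed point $Q$ with*

$$\|V_Q-V^*\|_\infty\ge c\min\Big\{H,\ \kappa H^{3/2}\log\frac{\sqrt H}{56K\beta}\Big\}.$$

*Proof.* The first statement is (5). For the second, see Appendix A.4. ∎

Fix $H$ and $m$. If $K=o(1/\beta)$, then for every $\kappa>0$ the bias reaches order $H$ as $\beta\to0$. VER has $K=O(1/\beta)$, and its bias tends to zero with $\kappa$, uniformly in $\beta$. In its dependence on temperature, VER is thus the tightest possible upper bound with this property.

## 6 Discussion

We have determined what tabular soft Q-learning converges to under the value metrics of Li et al. and under their upper bound. The value itself leads to maximax choice, while the bound leads to matching. Our results support their choice of VER over the exact value, but they show that tightening the bound can do harm when outcomes are random.

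The analysis assumes a fixed buffer, squared-error updates, and current priorities without an additive floor. It concerns limits, and it does not address learning speed or function approximation. The penalty for EVB grows only logarithmically in $1/\beta$, so the maximax limit can be approached slowly when $\kappa$ is small. When $\kappa\sqrt H\ge1$, all five priorities have worst-case bias of order $H$, and Theorem 5.1 does not rank them.

The results have two implications. For machine learning, the effect of one backup is an incomplete guide to priority design, because the limit depends on how the priority weighs good against bad outcomes of the same action. Resampling the outcome after choosing the state–action pair (Miró López-Feliu and van Hoof, 2026) removes that weighting, and our bounds indicate that this matters most for EVB and PIV. For neuroscience, different measures of the value of a memory predict different choices. If an animal replays single episodes, its asymptotic choices between lotteries could help to identify the measure it uses.

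## A Appendix

### A.1 Proof of Theorem 3.1

**Existence.** The map $Q\mapsto\mathrm{clip}(Q+h(Q))$ is continuous on $\mathcal Q$, so by Brouwer's theorem it fixes some table $\hat Q$. At an interior entry, this means $h_{sa}=0$. At an entry equal to $0$, it means $h_{sa}\le0$. All TD errors of such a pair are nonnegative, so again $h_{sa}=0$. The upper endpoint is symmetric.

**Increments.** If $Z_t=0$, all TD errors vanish and $Q_t=\hat Q$ from then on. Otherwise, write the unclipped increment of the entry $(s,a)$ as $\eta_t(f_t+\xi_t)$. Here $\xi_t$ is a martingale difference and

$$f_t=Z_t^{\,b-1}\,\nu(s,a)\,h_{sa}(Q_t),$$

where $\nu(s,a)$ is the total frequency of the pair. Since $Z_t$ is bounded above, the coefficient of $h_{sa}$ is bounded away from zero. The conditional second moment of $f_t+\xi_t$ is at most

$$\sum_{e:\,\psi_t(e)>0}\nu(e)\,\big(\psi_t(e)^\alpha/Z_t\big)^{1-2b}\,\delta_{Q_t}(e)^2 .$$

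For $b\le1/2$ this is bounded, because $\psi_t(e)^\alpha/Z_t\le1/\nu(e)$. For $b>1/2$, note that on $\mathcal Q$ the probabilities stay away from $0$ and $1$, so each priority is at least a positive multiple of $\delta^2$. Since $\alpha(2b-1)\le1$, the sum is again bounded. Hence $f_t$ is bounded, and $\sum\eta_t\xi_t$ converges almost surely.

**Convergence.** We use a maximum-norm argument in the tradition of Tsitsiklis (1994). Fix a path on which these series converge for all entries, and suppose that $\lambda=\limsup\|Q_t-\hat Q\|_\infty>0$. Fix $(s,a)$ and put $x_t=Q_t(s,a)-\hat Q(s,a)$.

By (8), continuity and compactness, there is an $\varepsilon\in(0,\lambda)$ such that $h_{sa}$ is negative and bounded away from zero on

$$\{Q\in\mathcal Q:\ \|Q-\hat Q\|_\infty\le\lambda+\varepsilon,\ \ Q(s,a)-\hat Q(s,a)\ge\lambda-\varepsilon\}.$$

From some time on, we have $\|Q_t-\hat Q\|_\infty\le\lambda+\varepsilon$ and $\eta_t|f_t|\le\varepsilon/4$, and every sum of consecutive terms $\eta_t\xi_t$ is at most $\varepsilon/4$ in absolute value. Moreover, $x_{t+1}\le x_t+\eta_t(f_t+\xi_t)$ whenever $x_{t+1}>0$, since the lower clipping is then inactive.

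While $x_t>\lambda-\varepsilon$, the drift $f_t$ is below a fixed negative number. As $\sum\eta_t=\infty$, the sequence must therefore reach $(-\infty,\lambda-\varepsilon]$. In any later excursion above $\lambda-\varepsilon$, only the first drift term can be positive, so $x_t\le\lambda-\varepsilon+\varepsilon/4+\varepsilon/4$. Thus $\limsup x_t<\lambda$. The same argument applies to $-x_t$ and to each of the finitely many entries. This contradicts the definition of $\lambda$. ∎

### A.2 Proofs of Theorems 4.1 and 4.2

The fixed points stay bounded as $\beta\to0$. Take any sequence $\beta\to0$ along which $\hat Q$, $\hat V$ and $\hat\pi$ converge. At a fixed state, denote their limits by $q_a$, $v=\max_aq_a$ and $p_a$, and denote the limiting targets by $Y_a$. If $q_a<v$, then $p_a=0$.

Each priority is positive when $\delta\ne0$, so at a fixed point every entry lies between its smallest and largest targets. Hence

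$$\min Y_a\le q_a\le M_a,\qquad v\ge\max_a\min Y_a .$$

We first show that $v=\Phi(Y)$ for each priority. Throughout, $\delta_\pm=\max\{\pm\delta,0\}$.

**EVB.** Let $F(v)$ be the left side of (10). It is continuous and strictly decreasing on $[M',\infty)$, and $F(M')\ge0\ge F(M_\ell)$. So it has a unique root in $[M',M_\ell]$. If $M_\ell>M'$, then $F(M')>0$ and the root exceeds $M'$.

Pass to a subsequence along which one action $\ell$ always has the largest entry. Every other action has probability at most $1/2$. For such an action, $h_{sa}=0$ and (6) give

$$\mathbb E_{sa}\,\delta_+^{1+\kappa}\le(2\beta)^\kappa\,\mathbb E_{sa}\,\delta_-\longrightarrow0 .$$

Thus $q_a=M_a$ for $a\ne\ell$. It follows that $M'\le q_\ell=v\le M_\ell$, so $\ell$ does maximize $M_a$.

For an experience of $\ell$ with target $y$,

$$\mathrm{EVB}=\beta\log\Big(e^{y/\beta}+\sum_{a\ne\ell}e^{\hat Q(s,a)/\beta}\Big)-\hat V(s).$$

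This converges to $\max\{Y_\ell,M'\}-v$, outcome by outcome. Passing to the limit in $h_{s\ell}=0$ gives (10). Finally, if $M_a<M_\ell$, then $q_a=M_a<v$, whether $M'=M_\ell$ or $M'<M_\ell$. Hence $p_a=0$.

**VER.** The fixed-point equation reads

$$\mathbb E_{sa}\big[\pi_\delta^\kappa\,\delta_+^{1+\kappa}\big]=\pi^\kappa\,\mathbb E_{sa}\,\delta_-^{1+\kappa}.$$

On outcomes with $Y_a>v$, we have $\pi_\delta\to1$. If $q_a=v$, then $\delta_+\to0$ on all other outcomes, and the limit is $G_a(v)=p_a^\kappa L_a(v)$. If $q_a<v$, the right side tends to zero, so no outcome exceeds $v$. Then $G_a(v)=p_a=0$, and (11) holds again.

**PIV.** The priority of an outcome of $a$ converges to

$$\max\Big\{Y_a,\ \max_{a'\ne a}q_{a'}\Big\}-v-p_a(Y_a-q_a).$$

If $p_a<1$, some other action has positive limiting probability, so $\max_{a'\ne a}q_{a'}=v$. There are three cases.

- If $p_a<1$ and $q_a=v$, the limiting priority is $(1-p_a)(Y_a-v)_++p_a(v-Y_a)_+$. The fixed-point equation becomes (11).
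- If $q_a<v$, then $p_a=0$ and the limiting priority is $(Y_a-v)_+$. The fixed-point equation forces $G_a(v)=0$, which is (11).
- If $p_a=1$, then $q_a=v$. Fix $p\in(0,1)$. Eventually $\pi>p$, and (7) gives $\mathbb E_{sa}u(p,\delta)\ge0$. Since $\mathrm{PIV}(p,\delta)\to(1-p)\delta_++p\delta_-$ uniformly in $\delta$, we obtain $(1-p)^\kappa G_a(v)\ge p^\kappa L_a(v)$. Letting $p\to1$ gives $L_a(v)=0$, which is (11).

**Uniqueness in (11).** Suppose that $(v,p)$ and $(v',p')$ are solutions with $v<v'$. Some action has $p'_a\ge p_a$ and $p'_a>0$. Because $v\ge\min Y_a$, we have $L_a(v')>L_a(v)$. So the right side of (11) is strictly larger at $(v',p')$, while the left side is no larger. This is a contradiction. Given $v$, equation (11) determines $p_a$ unless $G_a(v)=L_a(v)=0$, that is, unless $Y_a\equiv v$.

**Convergence.** For an arbitrary $Y$, consider the one-state problem with $\gamma=0$ and rewards $Y_a$. Existence and uniqueness of its fixed point hold as before, with entries between the smallest and largest reward. Let $\Phi_\beta(Y)$ be its soft value. The arguments above show that $\Phi(Y)$ exists and that $\Phi_\beta(Y)\to\Phi(Y)$.

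Suppose that $Y'\le Y+\lambda$ outcome by outcome, and let $q'$ and $q$ be the corresponding fixed points at temperature $\beta$. If $q'_a-q_a$ had a maximum greater than $\lambda$, a maximizing action would have strictly smaller TD errors and no smaller probability in the primed problem. By (7), it could not satisfy both fixed-point equations. Hence $q'\le q+\lambda$, so $\Phi_\beta$ is 1-Lipschitz in the maximum norm, and so is $\Phi$.

The right side of (9) is therefore a $\gamma$-contraction, and (9) has a unique solution. Every limit point of $\hat V$ solves (9), so $\hat V$ converges. The claims about $\hat\pi$ follow because they hold for every limit point. The same argument applies to $|\mathrm{TD}|$ and $|\mathrm{EIV}|$, whose fixed-point equation is $G_a(q_a)=L_a(q_a)$. ∎

### A.3 Proof of the Upper Bounds in Theorem 5.1

The assumptions imply $H\ge2$, $\beta<1/2$ and $B\le5H/4$. At the fixed point, define $\bar\delta(s,a)=\mathbb E_{sa}\delta$ and $\sigma(s,a)^2=\mathbb E_{sa}\delta^2$. For a stationary policy $\mu$ and a starting state, write $S_\mu[f]=\mathbb E_\mu\sum_{t\ge0}\gamma^tf(s_t,a_t)$. Telescoping gives

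$$V^\mu-\hat V=S_\mu[\bar\delta]-J_\mu,\qquad J_\mu=\beta S_\mu[\log(\mu/\hat\pi)]\ge0.\tag{12}$$

If $\pi^*$ is the optimal soft policy, it follows that

$$V^*-\hat V\le S_{\pi^*}[\bar\delta_+],\qquad\hat V-V^*\le\hat V-V^{\hat\pi}\le S_{\hat\pi}[\bar\delta_-].\tag{13}$$

For both the bias and the loss, it suffices to bound these two sums by $C\Delta$.

**Total squared error.** We adapt the total-variance argument of Azar et al. (2013). Let $y=r+\gamma\hat V(s')$ and $g=-\beta\log\hat\pi(a|s)$. Then

$$\sigma^2=\mathbb E_{sa}y^2-\hat Q^2-2\hat Q\bar\delta,\qquad y^2\le\gamma\hat V(s')^2+2B,\qquad\hat Q^2\ge\hat V(s)^2-2Bg.$$

Therefore

$$\sigma^2\le\gamma\,\mathbb E_{sa}\hat V(s')^2-\hat V(s)^2+2B(1+g+\bar\delta_-).$$

The first two terms telescope to a nonpositive number. The entropy of $\mu$ is at most $\log m$, so $S_\mu[g]\le J_\mu+H/4$. By (12) and $V^\mu\ge0$, we have $J_\mu+S_\mu[\bar\delta_-]\le S_\mu[\bar\delta_+]+B$. Hence $X_\mu:=S_\mu[\sigma^2]$ satisfies

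$$X_\mu\le2B\big(\tfrac54H+B+S_\mu[\bar\delta_+]\big)\le7H^2+3H\,S_\mu[\bar\delta_+].\tag{14}$$

**TD, EIV, VER and EVB.** All values lie in $[0,B]$ and $\Lambda\ge\log2$, so we may assume $\kappa\sqrt H\le1$.

The ratio $\psi/(\chi|\delta|)$ lies in $[1,R_1]$ for $\delta>0$ and in $[1/R_2,1]$ for $\delta<0$, with the following constants:

- for TD and EIV, $R_1=R_2=1$;
- for VER, $R_1=1/\pi$ and $R_2=1$;
- for EVB, $R_1=1/\pi$ and $R_2=1+B/\beta$, by (3) and (5).

Put $R=R_1R_2$. If $\sigma>0$, let $z=\delta/\sigma$. The fixed-point equation gives

$$\mathbb Ez_+^{1+\kappa}\le\mathbb Ez_-^{1+\kappa}\le R^\kappa\,\mathbb Ez_+^{1+\kappa}.$$

Since $\mathbb E|z|^{1+\kappa}\le1$ and $1-R^{-\kappa}\le\kappa\log R$, we get $-\kappa\log R\le\mathbb E[z|z|^\kappa]\le0$.

Next, $\big|z|z|^\kappa-z\big|\le\kappa(1+z^2)$. This follows from $1-x^\kappa\le\kappa\log(1/x)$ for $0<x\le1$, and from $x^\kappa-1\le\kappa(x-1)$ for $x\ge1$. As $\mathbb Ez^2=1$, we conclude that

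$$-\kappa(2+\log R)\,\sigma\le\bar\delta\le2\kappa\sigma.\tag{15}$$

This also holds when $\sigma=0$.

By Cauchy–Schwarz, $S_\mu[\bar\delta_+]\le2\kappa\sqrt{HX_\mu}\le2\sqrt{X_\mu}$. Substituting into (14) gives $\sqrt{X_\mu}\le7H$ for every $\mu$. In particular, $S_{\pi^*}[\bar\delta_+]\le14\kappa H^{3/2}$.

For $a\sim\hat\pi(\cdot|s)$, we have $\Pr[\log(1/\hat\pi(a|s))>\log m+t]\le e^{-t}$. So $\log(1/\hat\pi)$ has $L^2$ norm at most $\log m+\sqrt2$, and $2+\log R$ has $L^2$ norm at most $C\Lambda$. By (15) and Cauchy–Schwarz,

$$S_{\hat\pi}[\bar\delta_-]\le C\kappa\Lambda\sqrt{HX_{\hat\pi}}\le C\kappa\Lambda H^{3/2}.$$

**PIV.** Here $\Delta=\min\{H,\kappa H^2/\beta\}$, so we may assume $\kappa H/\beta\le1/32$. The logarithmic derivative of $\pi_x(1-\pi_x)$ is at most $1/\beta$ in absolute value. By (4),

$$\mathrm{PIV}=\pi(1-\pi)\,\frac{\delta^2}{2\beta}\,e^\zeta\qquad\text{with }|\zeta|\le|\delta|/\beta.$$

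The fixed-point equation is thus $\mathbb E_{sa}[\delta e^\xi]=0$, where $\xi=\kappa(2\log|\delta|+\zeta)$ for $\delta\ne0$ and $\xi=0$ otherwise. We have $\xi\le2\kappa B/\beta\le1$, and hence $|1-e^\xi|\le2|\xi|$. Also $2\big|\delta\log|\delta|\big|\le1+2\delta^2$, so $|\delta\xi|\le\kappa(1+2\delta^2/\beta)$. Therefore

$$|\bar\delta|=\big|\mathbb E_{sa}[\delta(1-e^\xi)]\big|\le2\kappa+4\kappa\sigma^2/\beta,\qquad S_\mu[|\bar\delta|]\le2\kappa H+4\kappa X_\mu/\beta .$$

Now (14) gives $X_\mu\le13H^2+X_\mu/2$. Thus $X_\mu\le26H^2$ and $S_\mu[|\bar\delta|]\le105\,\kappa H^2/\beta$ for every $\mu$. With (13) and the trivial bound $B$, this proves all the upper bounds. ∎

### A.4 Proofs of the Lower Bounds in Theorems 5.1 and 5.2

We prescribe a table, and then choose outcome frequencies that make it a fixed point.

**A random walk.** Let $n=\lceil5\sqrt H\rceil+1\le7\sqrt H$. For $j\in\{-n,\dots,n\}$, set

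$$W(j)=H\Big(\frac34+\frac{j}{4n}\Big)\in[H/2,H],\qquad d=\frac{\gamma H}{4n}.$$

Then $\sqrt H/56\le d\le H/8$. Call $j$ *interior* if $|j|\le n-2$.

Given $R>1$, define $\theta\in(0,1)$ by $(2+\theta)/(2-2\theta)=R^\kappa$. Then

$$\theta\ge\tfrac23(1-R^{-\kappa})\ge\tfrac13\min\{1,\kappa\log R\}.$$

From an interior state, the walk moves by $+2$ with probability $(1-\theta)/3$ and by $-1$ otherwise. Elsewhere it stays in place. An interior step has mean $-\theta$ and variance at most $9/4$.

Start at $0$, and let $\tau$ be the time at which the walk leaves the interior. Put $T=\lceil\min\{H,\sqrt H/\theta\}\rceil$, so that $T\le2H$ and $\theta T\le2\sqrt H$. By Kolmogorov's inequality, with probability at least $1/2$ the centered unstopped walk stays strictly within $3\sqrt H$ of zero up to time $T$. On that event, $\tau>T$. Since $\sum_{t<T}\gamma^t\ge\frac12\min\{H,T\}$, we obtain

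$$\theta d\;\mathbb E\sum_{t<\min\{\tau,T\}}\gamma^t\ \ge\ c\min\{\theta H^{3/2},H\}\ \ge\ c\min\{H,\ \kappa H^{3/2}\log R\}.\tag{16}$$

**TD, EIV, VER and EVB.** Let $\pi=1/m$ and $R=\psi(\pi,2d)/\psi(\pi,-d)$. For these four priorities, $R\ge2$. At state $j$, let every action pay $(1-\gamma)W(j)$ and follow the walk.

Consider the table $Q(j,a)=W(j)+\gamma H\beta\log m$. Its policy is uniform, and the TD error of a move from $j$ to $j'$ is $\gamma(W(j')-W(j))$. This equals $2d$ or $-d$ at interior states, and $0$ elsewhere. By the choice of $\theta$,

$$\tfrac{1-\theta}{3}\cdot2d\,\psi(\pi,2d)^\kappa=\tfrac{2+\theta}{3}\cdot d\,\psi(\pi,-d)^\kappa,$$

so $Q$ is a fixed point. The uniform policy is optimal because the actions are identical, and $\bar\delta=-\theta d$ at interior states. By (12), $V_Q(0)-V^*(0)$ is at least the quantity in (16).

It remains to check that $\log R\ge c\Lambda$. For TD and EIV, $R=2$. For the other two, we use $d/\beta\ge(\log m)/14$ and $\pi_x/\pi\ge\frac12\min\{m,e^{x/\beta}\}$.

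- For VER, $R=2\pi_{2d}/\pi\ge m^{1/7}$.
- For EVB, (3) and (6) give $R\ge d\pi_d/(2\beta\pi)\ge m^{1/14}\sqrt H/(224\beta)$. Since $R^8\ge256$, this implies $R^9\ge(mH/\beta)^{1/14}$.

**Proof of Theorem 5.2.** The preceding construction produces a fixed point for any priority with $R>1$. For a $K$-tight priority, (6) gives

$$R\ge\frac{2d\pi}{K\cdot2\beta\pi}\ge\frac{\sqrt H}{56K\beta}>1,$$

and (16) proves the theorem. ∎

**PIV.** An *exit* is a deterministic action that pays some $x\in[0,1]$ and enters a new absorbing state where every action pays $x$. Its learned and optimal Q-values both equal $Hx+\gamma H\beta\log m$. An exit can therefore be given any value in

$$I=[\gamma H\beta\log m,\ H+\gamma H\beta\log m].$$

Put $\omega=e^{-H/(4\beta)}$, so that $\omega\le2^{-H}\le1/4$, and let

$$R=\frac{\mathrm{PIV}(1-\omega,-2d)}{\mathrm{PIV}(1-\omega,d)}=\frac{\mathrm{PIV}(\omega,2d)}{\mathrm{PIV}(\omega,-d)}.$$

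The equality holds because $(1-\omega)_{-x}=1-\omega_x$. To bound $R$, define

$$\varphi(x)=\frac{\omega_x(1-\omega_x)}{\omega(1-\omega)}=\frac{e^{x/\beta}}{(1-\omega+\omega e^{x/\beta})^2}.$$

For $x\le0$, we have $\varphi(x)\le1$. For $0\le x\le2d$, we have $\omega e^{x/\beta}\le1$, and so $\varphi(x)\ge e^{x/\beta}/4$. In this range also $\omega\le\omega_x\le4/7\le1-\omega$, and so $\varphi(x)\ge1$. By (4),

$$R\ge8\int_0^1(1-t)\,\varphi(2dt)\,dt\ge\max\{4,\ e^{d/\beta}/4\}.$$

Hence $\log R\ge d/(2\beta)\ge\sqrt H/(112\beta)$.

At state $j$, let action $1$ pay $(1-\gamma)W(j)+\beta\log(1-\omega)\in[0,1]$ and follow the mirror image of the walk, with steps $-2$ and $+1$. Let the other actions be exits of value $W(j)-H/4-\beta\log(m-1)$. This value lies in $I$ because $\beta\log m\le1/4$.

Set $Q(j,1)=W(j)+\beta\log(1-\omega)$. Then $V_Q(j)=W(j)$, action $1$ has probability $1-\omega$, and its TD errors are $-2d$ and $d$ at interior states. All other TD errors vanish. By the choice of $R$ and $\theta$, this table is the fixed point, and $\bar\delta(j,1)=\theta d$ at interior states.

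The learned policy avoids the exits for $T$ steps with probability at least $(1-\omega)^{2H}\ge e^{-4H\omega}\ge e^{-2}$, independently of the steps of the walk. By (12), the difference $V^*(0)-\hat V(0)\ge V^{\hat\pi}(0)-\hat V(0)$ is at least $e^{-2}$ times the quantity in (16). This completes the proof that $\mathrm{Bias}\ge c\Delta$ for all five priorities.

**Loss.** In either construction, add a starting state $s_0$. Let $\lfloor m/2\rfloor$ of its actions lead to state $0$ with reward $0$. Let the others be exits of value $\gamma\hat V(0)\in I$. The fixed point is unchanged on the old states, and $\hat\pi(\cdot|s_0)$ is uniform.

The optimal Q-values of the two groups of actions differ by $x=\gamma(V^*(0)-\hat V(0))$, and $|x|\ge c\Delta$. Put $f=\lfloor m/2\rfloor/m\in[1/3,1/2]$. Bounding the continuation value of $\hat\pi$ by $V^*$ gives

$$V^*(s_0)-V^{\hat\pi}(s_0)\ge\beta\log(1-f+fe^{x/\beta})-fx=\int_0^x(f_y-f)\,dy,$$

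where $f_y$ is defined like $\pi_x$. Since $f_y-f$ has the sign of $y$ and $|f_y-f|\ge c\min\{1,|y|/\beta\}$, the integral is at least $c\min\{|x|,x^2/\beta\}\ge c\min\{\Delta,\Delta^2/\beta\}$. ∎
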